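# The Glauber dynamics for colourings of graphs of bounded degree and bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Glauber dynamics for $k$-colourings of graphs with treewidth at most $t$ and maximum degree at most $\Delta$. We show that $k\ge t+3$ colours give polynomial mixing time for all fixed $t$ and $\Delta$. For every $t\ge2$ this is best possible: with $t+2$ colours the chain is ergodic, but it can take exponential time to mix. We also show that no fixed number of colours gives polynomial mixing on planar graphs of every constant degree, which answers a question of Lucier, Molloy and Peres. Consequently, a number of colours independent of $\Delta$ suffices on a minor-closed class exactly when the class has bounded treewidth. The upper bound rests on a buffer of bounded size that makes a separator behave like a free boundary.

## 1 Introduction

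The Glauber dynamics samples proper $k$-colourings of a graph by repeatedly recolouring a single random vertex. It is a basic tool in approximate counting, and the standard model of relaxation for the antiferromagnetic Potts model. Most results on its mixing time compare $k$ with the maximum degree $\Delta$. Jerrum [17] proved polynomial mixing for $k>2\Delta$, Vigoda [26] for $k\ge11\Delta/6$, and a recent preprint [27] reaches the conjectured bound $k\ge\Delta+2$.

With fewer colours a vertex can be *frozen*, meaning that every colour other than its own appears on a neighbour. Freezing does not always prevent rapid mixing. Hayes, Vera and Vigoda [14] showed that $O(\Delta/\log\Delta)$ colours suffice on planar graphs. On trees of constant degree, three colours suffice however large the constant is. Berger et al. [3] proved this for complete trees. Lucier, Molloy and Peres [22] proved the bound $n^{O(1+\Delta/(k\log\Delta))}$ for all trees, which is tight (see also [10]). They asked whether some absolute number of colours similarly gives polynomial mixing on planar graphs of every constant degree.

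This paper determines which minor-closed classes share this property of trees. The natural candidates are the classes of bounded treewidth. For treewidth $t$, the chain is ergodic once $k\ge t+2$ [8], and its state space then has diameter $O(n^2)$ [4]. For trees, $t+2$ is precisely the three colours of [22]. For $t\ge2$, however, the general mixing bounds that we know of [3, 9, 15, 25] all use more than $\Delta$ colours.

Our main result removes the degree from the number of colours. Throughout, $n\ge2$ is the number of vertices.

**Theorem 1.1.** *Let $t\ge1$, $\Delta\ge2$ and $k\ge t+3$. The Glauber dynamics on $k$-colourings of any graph with treewidth at most $t$ and maximum degree at most $\Delta$ mixes in time at most $n^C$, where $C=\Delta^{O(2^t)}$.*

One would expect the extra colour, beyond the $t+2$ needed for ergodicity, to be an artefact of the proof. In fact it is necessary for every $t\ge2$.

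**Theorem 1.2.** *For every $t\ge2$ there are arbitrarily large graphs with treewidth $t$ and maximum degree at most $4t$ on which the Glauber dynamics with $t+2$ colours is ergodic but has mixing time $e^{\Omega(n)}$. For $t=2$ the graphs are outerplanar, with maximum degree $5$.*

For example, on outerplanar and series-parallel graphs of bounded degree, five colours suffice and four do not. We next answer the planar question in the negative.

**Theorem 1.3.** *For every $k\ge3$ there are $c_k>0$ and arbitrarily large planar graphs of maximum degree $4\lceil k\ln(6k)\rceil$ on which the Glauber dynamics with $k$ colours has mixing time at least $e^{c_k\sqrt n}$.*

The graphs are the decorated square lattices on which Huang et al. [16] found phase transitions for arbitrarily many colours. In related work, Guo and Zhang [12] showed that approximately counting $k$-colourings of planar graphs is NP-hard for every $k\ge4$ when the degree is unrestricted.

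A minor-closed class of unbounded treewidth contains every planar graph [24]. Theorems 1.1 and 1.3 therefore give a dichotomy.

**Corollary 1.4.** *A minor-closed class has bounded treewidth if and only if there is a $K$ such that, for all fixed $k\ge K$ and $\Delta$, the Glauber dynamics mixes in polynomial time on its members of maximum degree at most $\Delta$.*

Let us explain the obstacle to Theorem 1.1. The argument for trees repeatedly halves the graph, producing pieces with two fixed boundaries. For larger $t$, such pieces need not be ergodic. Colour the $t$-th power of a path $1,2,\dots,k,1,2,\dots$, where $t<k\le2t+1$. Every vertex away from the ends is frozen, so nothing can move if both ends are fixed.

We avoid creating a second fixed boundary. We show that, with probability bounded away from zero, the colouring on one side of a separator leaves room for a *buffer*. This is a bounded set of vertices that can absorb any sequence of changes on the separator while everything behind it stays fixed. The other side can then move as though its boundary were free. The last of the $t+3$ colours is what keeps the buffer from filling up. With $t+2$ colours, successive changes accumulate as a word in a free product of groups, and this leads to Theorem 1.2.

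Bousquet and Bartier [5] used a different kind of buffer to find short recolouring sequences in chordal graphs with $t+4$ colours. Our recursion is in the spirit of the bisection method for kinetically constrained models [6]. The mechanism behind Theorem 1.2 resembles the arm retraction of star polymers [7] and the bottleneck in the pair-flip model [13].

When $k$ is a large enough multiple of $t$, buffers are unnecessary and we obtain a much better exponent. It is tight for $t\ge2$ and large $\Delta$, so the saving of a factor $\log\Delta$ is particular to forests.

**Theorem 1.5.** *Consider graphs with treewidth at most $t\ge1$ and maximum degree at most $\Delta$.*

*(a) If $k\ge16(t+1)$, the mixing time is at most $n^{O(\log(t+1)+t\Delta/k)}$.*

*(b) There is an absolute constant $C_0$ such that, if $t\ge2$, $k\ge3$ and $\Delta\ge C_0k\log k$, the mixing time is $n^{\Omega(t\Delta/k)}$ on arbitrarily large such graphs.*

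Finally, the other question in [22] asks how many leaves of a tree can be fixed without losing polynomial mixing. The answer was placed between $k-2$ and $2k-2$. For $k\ge4$ and bounded degree it is $2k-5$.

**Theorem 1.6.** *Let $k\ge4$, and fix the colours of $b$ leaves of a tree of maximum degree $\Delta\ge2$ so that a proper colouring exists. The Glauber dynamics is ergodic if $b\le2k-5$, and need not be if $b=2k-4$. Whenever it is ergodic, it mixes in time $e^{O(b(\Delta+\log k))}\,n^{O(1+\Delta/(k\log\Delta))}$.*

Section 2 contains preliminaries. We construct buffers in Section 3, prove Theorem 1.1 in Section 4, and prove the lower bounds in Section 5. Theorems 1.5(a) and 1.6 are proved in Appendix A.

## 2 Preliminaries

### 2.1 Graph Colourings

Write $[k]=\{1,\dots,k\}$. For a set $W$ of vertices of a graph $G$, let $\Omega_W$ be the set of proper $k$-colourings of $G[W]$. A *boundary condition* $\alpha$ assigns colours, not necessarily properly, to some vertices outside $W$. We write $\Omega_W^\alpha$ for the colourings in $\Omega_W$ in which no vertex has the colour that $\alpha$ gives to one of its neighbours.

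### 2.2 Glauber dynamics

Two colourings are *adjacent* if they differ on exactly one vertex. We use the continuous-time Metropolis dynamics, which moves to each adjacent colouring at rate $1/k$. The uniform distribution $\pi$ is stationary. For fixed $k$, passing to discrete time or to heat-bath updates changes the mixing time by at most a polynomial factor.

The following criterion is standard [8]. The proofs for this section are in Appendix B.

**Claim 2.1.** *Suppose $\Omega_W^\alpha\neq\emptyset$. Suppose $W$ is ordered so that, for every vertex but the first, the number of colours permitted by $\alpha$ exceeds the number of earlier neighbours by at least two. Then the dynamics on $\Omega_W^\alpha$ is ergodic.*

### 2.3 Mixing Time

The *mixing time* $\mathcal M$ is the time needed, from the worst initial state, to come within total variation distance $1/4$ of $\pi$. For a real function $f$ on a set $\Omega$ of colourings, put
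$$\mathcal V_\Omega(f)=\min_{a\in\mathbb R}\sum_{\sigma\in\Omega}(f(\sigma)-a)^2,\qquad \mathcal E_\Omega(f)=\frac1k\sum_{\{\sigma,\eta\}\text{ adjacent}}(f(\sigma)-f(\eta))^2 .$$
The *relaxation time* $\tau(\Omega)$ is the least $\tau\ge0$ with $\mathcal V_\Omega\le\tau\,\mathcal E_\Omega$. It is finite exactly when the chain is ergodic, and (see [20])
$$\tau\ln2\le\mathcal M\le\tau\ln(4k^n).\tag{1}$$
When $k>5n$, the usual coupling [17] gives $\mathcal M=O(\log n)$. We may therefore treat the last factor in (1) as $n^{O(1)}$.

Suppose every transition between $\mathcal A\subseteq\Omega$ and its complement has an end in $\mathcal B\subseteq\Omega$. Taking $f$ to be the indicator of $\mathcal A$ gives
$$\tau\ge\frac{\pi(\mathcal A)(1-\pi(\mathcal A))}{n\,\pi(\mathcal B)}.\tag{2}$$

### 2.4 Colourings of $t$-Trees

A graph is *chordal* if its vertices can be ordered so that the set $N^-(v)$ of earlier neighbours of each vertex $v$ is a clique. The last vertex of $N^-(v)$, if there is one, is the *parent* of $v$. This defines a forest, and we write $D(v)$ for $v$ together with its descendants.

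If $p$ is the parent of $v$ then $N^-(v)\subseteq N^-(p)\cup\{p\}$. Hence each $u\in N^-(v)$ is an ancestor of $v$, and is adjacent to every vertex between them in the forest. In particular, the neighbours of $D(v)$ outside $D(v)$ are exactly $N^-(v)$. A uniform proper colouring of a chordal graph is obtained by colouring the vertices in order, each uniformly among the colours absent from $N^-(v)$.

A *$t$-tree rooted at $S$* is built from a clique $S$ of size $t$ by repeatedly adding a vertex joined to an existing clique of size $t$. We use two standard facts. A graph of treewidth at most $t$ containing a $t$-clique $S$ is a spanning subgraph of a $t$-tree rooted at $S$. Deleting vertices and contracting edges preserve chordality and do not increase treewidth.

Let $G$ be a spanning subgraph of a chordal graph $H$, and let $\gamma\in\Omega_Y$ be a colouring of $G[Y]$. The *pattern* of $\gamma$ is the partition of $Y$ into the components formed by the monochromatic edges of $H[Y]$. Its classes are independent in $G$. For any pattern $P$ that occurs, the colourings with pattern $P$ are exactly the proper $k$-colourings of the contracted graph $H[Y]/P$, which is chordal. Similar identifications are used for recolouring in [2].

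**Lemma 2.2.** *Let $J$ be a chordal graph with a proper colouring $\psi:V(J)\to[t+1]$, let $k\ge t+1$, and let $X\subseteq V(J)$. A uniform proper $k$-colouring of $J$ agrees with $\psi$ on $X$ with probability at least $k^{-2|X|k^{t+1}}$.*

## 3 Buffers

In this section and the next, $k\ge t+3$ and $\Delta\ge2$. Put
$$R=2^{t+1}-1,\qquad M=t\Delta^{R+2},\qquad c=k^{-2Mk^{t+1}} .$$

**Proposition 3.1.** *Let $H$ be a $t$-tree rooted at $S$, let $W=V(H)\setminus S$, and let $G$ be a spanning subgraph of $H$ with maximum degree at most $\Delta$. There exist $B\subseteq W$ with $|B|\le M$ and $\Gamma\subseteq\Omega_{W\setminus B}$ with $|\Gamma|\ge c\,|\Omega_{W\setminus B}|$ for which the following holds. For each $\gamma\in\Gamma$ and $\alpha\in[k]^S$ there is a set $\mathcal C(\alpha,\gamma)\subseteq\Omega_W^\alpha$ of extensions of $\gamma$, such that*

*(a) any two members of $\mathcal C(\alpha,\gamma)$ are joined by a path in $\Omega_W^\alpha$ that recolours only vertices of $B$;*

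*(b) $\mathcal C(\alpha,\gamma)\cap\mathcal C(\alpha',\gamma)\ne\emptyset$ whenever $\alpha$ and $\alpha'$ differ on at most one vertex.*

The buffer $B$ has fixed colours on two sides, whereas Claim 2.1 is suited to orders in which all fixed vertices come first. We will map $G$ homomorphically to a graph in which both sides can be placed first, at the price of one extra earlier neighbour per vertex.

### 3.1 Folding

We first fold a $t$-tree to one of bounded depth. The *level* $\ell(x)\in\{0,\dots,t\}$ of a vertex $x\notin S$ is its number of neighbours in $S$.

**Lemma 3.2.** *Every $t$-tree rooted at $S$ has a homomorphism $h$ to a $t$-tree $F$ rooted at $S$ such that $h$ fixes $S$ pointwise, $h$ maps all other vertices outside $S$, and in $F$ we have $\ell(y)>\ell(x)$ whenever $y\in N^-(x)\setminus S$.*

*Proof.* Start with $F=S$ and take the vertices $w\notin S$ in order. The set $h(N^-(w))$ is a $t$-clique of $F$. If it already has a common neighbour outside $S$, map $w$ to that neighbour. Otherwise add a new vertex joined to the clique, and map $w$ to it.

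We check the levels by induction along $F$. Suppose $N^-(x)\not\subseteq S$, so that the parent $y$ of $x$ is outside $S$. Then $N^-(y)$ consists of $N^-(x)\setminus\{y\}$ and one further vertex $z$. This $z$ was a common neighbour of $N^-(x)$ when $x$ was created, so $z\in S$. Thus $\ell(y)=\ell(x)+1$. The other members of $N^-(x)\setminus S$ lie in $N^-(y)$, so they have still higher levels. $\square$

Since $N^-(x)\setminus S$ is a clique, its members have distinct levels.

### 3.2 Cells

We now make several copies of each vertex of $F$, to be used at different distances from $S$. For $1\le j\le R$, *cut $j$* separates the integer $j$ from $j+1$. Its *level* is the largest $\ell$ for which $2^\ell$ divides $j$. For each $0\le\ell\le t$, the cuts of level $\ell$ divide $\{1,\dots,R+1\}$ into at least two intervals, which we call the intervals of level $\ell$.

A *cell* is a pair $(x,I)$, where $x\in V(F)\setminus S$ and $I$ is an interval of level $\ell(x)$. It is *outer* if $R+1\in I$, and *inner* otherwise. Define a graph $F^*$ on $S$ and the cells as follows:

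- $(x,I)$ is adjacent to $(y,I')$ if $xy\in E(F)$ and some element of $I$ is within distance $1$ of some element of $I'$;
- $s\in S$ is adjacent to $(x,I)$ if $sx\in E(F)$ and $1\in I$.

Order $F^*$ with $S$ first, followed by the cells in the order of their first coordinates.

**Lemma 3.3.** *Every cell has at most $t+1$ earlier neighbours in $F^*$. Every earlier neighbour of an outer cell is an outer cell.*

*Proof.* Consider $(x,I)$, where $\ell(x)=\ell$ and $I=\{a+1,\dots,b\}$. The only cuts that separate integers within distance $1$ of $I$ are those in $[a,b]$. This range contains exactly one multiple of $2^{\ell+1}$, so at most one of these cuts has level above $\ell$.

The members of $N^-(x)\setminus S$ have distinct levels, all above $\ell$. Hence at most one of them supplies two cells adjacent to $(x,I)$, and each of the others supplies one. Counting $N^-(x)\cap S$ as well gives at most $t+1$ earlier neighbours.

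If $(x,I)$ is outer, the multiple of $2^{\ell+1}$ in $[a,b]$ is $R+1$, which is not a cut. So every earlier adjacent cell is outer. Also $1\notin I$, so $(x,I)$ has no neighbour in $S$. $\square$

### 3.3 Proof of Proposition 3.1

Let $B$ consist of the vertices of $W$ within distance $R$ of $S$ in $G$, and let $X$ consist of those at distance exactly $R+1$. Then $|B|+|X|\le M$. Put $r(w)=\min\{\operatorname{dist}_G(w,S),R+1\}$.

Fix a pattern $P$ that occurs in $\Omega_{W\setminus B}$, and contract its classes in $H$. The result has treewidth at most $t$ and contains the clique $S$. Extend it to a $t$-tree rooted at $S$ and apply Lemma 3.2. Since the classes of $P$ are independent in $G$, we obtain a homomorphism $h:G\to F$.

Choose a proper colouring $\varphi:V(F)\to[t+1]$. Then $\varphi\circ h$ is a proper colouring of the chordal graph $H[W\setminus B]/P$. Put into $\Gamma$ the colourings with pattern $P$ that agree with $\varphi\circ h$ on $X$. By Lemma 2.2, they form at least a fraction $c$ of the colourings with this pattern. Doing this for every $P$ gives $|\Gamma|\ge c\,|\Omega_{W\setminus B}|$.

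Now let $\gamma\in\Gamma$, and take the $F$, $h$ and $\varphi$ chosen for its pattern. Assign each $w\in W$ to the cell $(h(w),I)$ with $r(w)\in I$. The values of $r$ on adjacent vertices differ by at most $1$. Hence every edge of $G$ with an end in $W$ is sent to an edge of $F^*$.

Colour $S$ by $\alpha$, and colour each outer cell $(x,I)$ by $\varphi(x)$. This creates no conflict at an outer cell, since outer cells have no neighbours in $S$. Let $\Sigma^\alpha$ be the set of proper colourings of the inner cells with this boundary condition.

By Lemma 3.3, an outer cell adjacent to an inner cell precedes it. Each inner cell therefore has at most $t+1$ neighbours that are fixed or earlier. As $k\ge t+3$, the set $\Sigma^\alpha$ is nonempty, and it is connected by Claim 2.1. If $\alpha'$ differs from $\alpha$ on one vertex, we can colour the inner cells greedily while respecting both boundary conditions, since at most $t+2$ colours are ever excluded. So $\Sigma^\alpha\cap\Sigma^{\alpha'}\ne\emptyset$.

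Given a member of $\Sigma^\alpha$, give each vertex of $B$ the colour of its cell, and colour $W\setminus B$ by $\gamma$. The vertices of $X$ also have the colours of their cells, and every edge meeting $S\cup B$ lies within $S\cup B\cup X$. The result is therefore in $\Omega_W^\alpha$. Let $\mathcal C(\alpha,\gamma)$ be the set of colourings so obtained.

Property (b) follows from $\Sigma^\alpha\cap\Sigma^{\alpha'}\ne\emptyset$. For (a), the vertices assigned to an inner cell form an independent subset of $B$. A recolouring of that cell can thus be carried out one vertex at a time. $\square$

**Remark 3.4.** There is a topological reason for the number $t+3$. The complex of $k$-colourings of a $t$-degenerate graph is simply connected when $k\ge t+3$ [23], whereas the complex of $(t+2)$-colourings of $K_{t+1}$ is homotopy equivalent to a wedge of circles [1]. A buffer stores a path in such a complex, and simple connectivity allows that path to be shortened. These facts suggested Lemma 3.3, but the proof does not use them.

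## 4 An Upper Bound for $t+3$ Colours

We prove Theorem 1.1 by induction over graphs with one fixed boundary. An *instance* consists of a $t$-tree $H$ rooted at $Q$, a spanning subgraph $G$ of maximum degree at most $\Delta$, and a boundary condition $\xi\in[k]^Q$. Its *size* is $|V|$, where $V=V(H)\setminus Q$, and its state space is $\Omega_V^\xi$. Any graph as in Theorem 1.1 becomes an instance when we add $t$ isolated vertices to serve as $Q$. Let $\tau(n)$ be the largest relaxation time of an instance of size at most $n$.

**Claim 4.1.** *An instance of size $n\ge2$ has a set $W\subseteq V$ and a $t$-clique $S$ of $H-W$ such that $n/(4t)\le|W|\le n/2$, all neighbours of $W$ outside $W$ lie in $S$, $H-W$ is a $t$-tree rooted at $Q$, and $H[S\cup W]$ is a $t$-tree rooted at $S$.*

The proof is in Appendix B. The next lemma is the inductive step. Note that the space $\Omega_U^\xi$ in its statement ignores all edges to $W$.

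**Lemma 4.2.** *Let $W$ and $S$ be as in Claim 4.1, let $U=V\setminus W$, and let $C_1=7tk^{2M+1}/c$. Then*
$$\tau(\Omega_V^\xi)\le C_1\max\Big\{\tau(\Omega_U^\xi),\ \max_{\alpha\in[k]^S}\tau(\Omega_W^\alpha)\Big\}.$$

We first deduce Theorem 1.1. Every space on the right belongs to an instance of size at most $(1-\frac1{4t})n$. Also $\tau(1)\le k$. Hence
$$\tau(n)\le k\,C_1^{\,1+4t\ln n},\qquad\text{where}\quad \ln C_1=O(Mk^{t+1}\log k).$$
By (1), the mixing time is polynomial for all fixed $t$, $\Delta$ and $k\ge t+3$. For $k<16(t+1)$ the exponent is $\Delta^{O(2^t)}$. For larger $k$, this bound on the exponent follows from Theorem 1.5(a).

### 4.1 Proof of Lemma 4.2

We embed many disjoint copies of the chain on $U$ into the full chain, one for each $\gamma\in\Gamma$. Together they occupy a constant fraction of the state space.

#### 4.1.1 The Embedding

Write $\Omega=\Omega_V^\xi$ and $\Omega'=\Omega_U^\xi$. Let $\tau^*$ be the maximum in the lemma, which we may assume is finite. Each $\eta\in\Omega'$, together with $\xi$, gives a colouring $\alpha(\eta)$ of $S$, and
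$$\Omega=\{(\eta,\omega):\eta\in\Omega',\ \omega\in\Omega_W^{\alpha(\eta)}\}.$$
Apply Proposition 3.1 to $G[S\cup W]$, and choose a member $e(\alpha,\gamma)$ of each $\mathcal C(\alpha,\gamma)$. With $\Lambda=k^M/c$, we have
$$|\Omega_W^\alpha|\le k^M|\Omega_{W\setminus B}|\le\Lambda|\Gamma|\quad\text{for every }\alpha.\tag{3}$$
Given $f:\Omega\to\mathbb R$ and $\gamma\in\Gamma$, define $f_\gamma:\Omega'\to\mathbb R$ by $f_\gamma(\eta)=f(\eta,e(\alpha(\eta),\gamma))$.

#### 4.1.2 The Paths

For each $\gamma\in\Gamma$ and each adjacent pair $\eta,\eta'\in\Omega'$, we join $(\eta,e(\alpha(\eta),\gamma))$ to $(\eta',e(\alpha(\eta'),\gamma))$ by a path in $\Omega$. If $\alpha(\eta)=\alpha(\eta')$, the path is a single transition. Otherwise choose $\omega\in\mathcal C(\alpha(\eta),\gamma)\cap\mathcal C(\alpha(\eta'),\gamma)$ and proceed as follows.

1. Recolour vertices of $B$ to move from $e(\alpha(\eta),\gamma)$ to $\omega$.
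2. Change $\eta$ to $\eta'$.
3. Recolour vertices of $B$ to move from $\omega$ to $e(\alpha(\eta'),\gamma)$.

We use simple paths in steps 1 and 3, so the total length is at most $2k^M$.

A transition that changes a vertex of $U$ determines $\gamma$ and the pair $\{\eta,\eta'\}$. A transition that changes a vertex of $B$ determines $\gamma$ and one member of the pair, and the other member differs from it at a vertex of $S$. So each transition lies on at most $tk$ paths. The Cauchy–Schwarz inequality along each path gives
$$\sum_{\gamma\in\Gamma}\mathcal E_{\Omega'}(f_\gamma)\le2tk^{M+1}\,\mathcal E_\Omega(f).\tag{4}$$

#### 4.1.3 Analysis of the Variance

Let $g(\eta)$ be the mean of $f(\eta,\cdot)$, and put $A=\sum_{(\eta,\omega)\in\Omega}(f(\eta,\omega)-g(\eta))^2$. Applying the definition of relaxation time for each fixed $\eta$ gives $A\le\tau^*\mathcal E_\Omega(f)$. For every real $a$,
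$$\sum_{\Omega}(f-a)^2=A+\sum_{\eta\in\Omega'}|\Omega_W^{\alpha(\eta)}|\,(g(\eta)-a)^2 .$$
By (3), it follows that $\mathcal V_\Omega(f)\le A+\Lambda|\Gamma|\,\mathcal V_{\Omega'}(g)$.

For each $\gamma$ we have
$$\mathcal V_{\Omega'}(g)\le2\mathcal V_{\Omega'}(f_\gamma)+2\sum_{\eta\in\Omega'}(f_\gamma(\eta)-g(\eta))^2 .$$
Sum this over $\gamma$. Distinct $\gamma$ give distinct colourings $e(\alpha(\eta),\gamma)$, so the last terms total at most $2A$. Using (4), we obtain
$$|\Gamma|\,\mathcal V_{\Omega'}(g)\le4tk^{M+1}\tau^*\mathcal E_\Omega(f)+2A .$$
Therefore $\mathcal V_\Omega(f)\le(1+2\Lambda+4\Lambda tk^{M+1})\,\tau^*\mathcal E_\Omega(f)\le C_1\tau^*\mathcal E_\Omega(f)$. $\square$

## 5 Lower Bounds

### 5.1 Proof of Theorem 1.2

Take a clique $z_0,\dots,z_t$, with indices modulo $t+1$, and let $m>t$. We attach three *arms*, numbered $j=0,1,2$. Put $x^j_i=z_{i+j}$ for $-t\le i\le0$. Then add new vertices $x^j_1,\dots,x^j_m$, each joined to its $t$ predecessors in the arm.

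This is a $t$-tree with $n=3m+t+1$ vertices and maximum degree at most $4t$. For $t=2$ it is a triangle with a strip of triangles on each side, which is outerplanar with maximum degree $5$. With $k=t+2$ the chain is ergodic by Claim 2.1.

#### 5.1.1 An Invariant

Consider one arm and omit the superscript. For $1\le i\le m$, the $t$ predecessors of $x_i$ leave two colours unused, and one of these is the colour of $x_{i-t-1}$. Put $b_i=0$ if $x_i$ has that colour, and $b_i=1$ otherwise. Under $\pi$, the $3m$ bits are independent and uniform.

Let $\mathbb G=\langle s_0,\dots,s_t\mid s_0^2=\dots=s_t^2=1\rangle$, again with indices modulo $t+1$. Joining $g$ to $gs_a$ by an edge labelled $a$ makes $\mathbb G$ a $(t+1)$-regular tree. Associate to arm $j$ the element
$$g_j=s_{1+j}^{b_1}\,s_{2+j}^{b_2}\cdots s_{m+j}^{b_m}.$$

Suppose a transition recolours $x_i$ from $a$ to $a'$, where $-t\le i\le m$. Let $i<h\le i+t$ and $1\le h\le m$. Before the move, $a'$ is one of the two colours unused by the predecessors of $x_h$. Both $x_h$ and $x_{h-t-1}$ are adjacent to $x_i$, so both have the other unused colour. Thus $b_h=0$ before and after the move. The bits $b_i$ and $b_{i+t+1}$ flip if they exist, and no other bit of the arm changes. These two bits belong to the same generator $s=s_{i+j}$. There are three cases.

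- If $1\le i\le m-t-1$, the two flips cancel and $g_j$ is unchanged.
- If $i\ge m-t$, then $g_j$ becomes $g_js$.
- If $i\le0$, the vertex lies in all three arms, and $(g_0,g_1,g_2)$ becomes $(sg_0,sg_1,sg_2)$.

So a transition either moves at most one of the three points along one edge of the tree, or applies a label-preserving automorphism to all three.

Let $\mathcal B$ be the set of colourings for which one of $g_0,g_1,g_2$ lies on the path between the other two. Outside $\mathcal B$, the three points span a tripod. Let $\lambda_j$ be the label of the first edge from its centre towards $g_j$. The three labels are distinct, and they are preserved by every transition with neither end in $\mathcal B$. We may therefore apply (2) with $\mathcal A=\{\sigma\notin\mathcal B:\lambda_0<\lambda_1\}$.

Consider the event that $b^j_i=0$ whenever $i+j\notin[3,m]$. It has probability $2^{-6}$. Conditioned on it, $g_0,g_1,g_2$ are independent and identically distributed. Exchanging $g_0$ and $g_1$ then shows that
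$$\min\{\pi(\mathcal A),1-\pi(\mathcal A)\}\ge\tfrac12\big(2^{-6}-\pi(\mathcal B)\big).\tag{5}$$

#### 5.1.2 The Size of the Bottleneck

For a generator $s$, define the orthogonal projection $P_s$ on $\ell^2(\mathbb G)$ by $P_sf(g)=\frac12(f(g)+f(gs))$. The law of $g_j$ is obtained by applying $m$ such projections to the point mass at the identity. Since $t\ge2$, any three consecutive generators $a,b,d$ in this sequence are distinct.

Put $f_1=P_af$, $f_2=P_bf_1$ and $f_3=P_df_2$. Since $f_1$ lies in the range of $P_a$,
$$\|f\|^2-\|f_3\|^2\ge\|f_1-f_2\|^2+\|f_2-f_3\|^2\ge\sum_{s\in\{a,b,d\}}\|f_2-P_sf_2\|^2=\tfrac12\langle f_2,(3-T)f_2\rangle .$$
Here $T$ is the adjacency operator of the edges belonging to $a,b,d$. These edges form disjoint $3$-regular trees, so $\|T\|=2\sqrt2$ by Kesten's formula [19]. The right side is thus at least $\frac12(3-2\sqrt2)\|f_3\|^2$, which gives $\|f_3\|\le0.96\|f\|$.

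It follows that $g_j$ takes any given value with probability at most $0.96^{\lfloor m/3\rfloor}$. It is independent of the path between the other two points, which has at most $2m+1$ vertices. Hence
$$\pi(\mathcal B)\le3(2m+1)\,0.96^{\lfloor m/3\rfloor}.$$
Now (1), (2) and (5) give $\mathcal M\ge e^{\Omega(n)}$. $\square$

**Remark 5.1.** For $t=1$ the tree $\mathbb G$ is a line and contains no tripod. This is why the obstruction is absent from $3$-colourings of trees.

### 5.2 Proof of Theorem 1.3

Given a multigraph $G_0$, let $G_0^{(m)}$ be obtained by replacing each edge with $m$ paths of length two. Restrict a uniform $k$-colouring of $G_0^{(m)}$ to $V(G_0)$. An assignment with $i$ bichromatic edges then has probability proportional to $\theta^i$, where $\theta=\big(\frac{k-2}{k-1}\big)^m\le e^{-m/k}$.

This is a ferromagnetic Potts model. In its random-cluster representation, open edges are monochromatic, and each edge is closed with conditional probability at most $k\theta$ given the states of the others [11, Chapters 1 and 3]. So, when $\varepsilon=ke^{-m/k}\le1$:

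$(*)$ *The colouring can be coupled with a random set of marked edges of $G_0$, each marked independently with probability $\varepsilon$, so that every unmarked edge is monochromatic.*

Let $G_0$ be the $2L\times2L$ grid and let $m=\lceil k\ln(6k)\rceil$, so that $\varepsilon\le1/6$. Then $G_0^{(m)}$ is planar, with maximum degree $4m$ and $n=\Theta(mL^2)$ vertices.

Let $\mathcal B$ be the set of colourings in which one of the top, bottom, left and right halves of the grid has no monochromatic crossing in its long direction. By $(*)$ and planar duality, this requires a self-avoiding dual path that starts on a given long side of that half and crosses $L$ marked edges. Thus $\pi(\mathcal B)\le8L(3\varepsilon)^L\le8L\,2^{-L}$.

Let $\mathcal A_a$ be the event that the grid has both a horizontal and a vertical crossing of colour $a$. Horizontal and vertical crossings always meet. So these $k$ equally likely events are disjoint and cover the complement of $\mathcal B$, which gives $(1-\pi(\mathcal B))/k\le\pi(\mathcal A_1)\le1/k$.

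A colouring in $\mathcal A_1\setminus\mathcal B$ has two disjoint crossings of colour $1$ in each direction, so it cannot leave $\mathcal A_1$ in one step. The theorem follows from (1) and (2). $\square$

### 5.3 Proof of Theorem 1.5(b)

We adapt the recursive majority argument of [3]. Let $s=\lfloor(t+1)/2\rfloor$. There are absolute constants $d$ and $\delta>0$ such that some graph on $2s$ vertices has maximum degree at most $d$ and at least $\delta|Y|$ edges leaving each set $Y$ with $|Y|\le s$.

Give each node $u$ of the complete ternary tree of height $h$ a set $V_u$ of $s$ vertices. Form $G_0$ by placing a copy of this expander on $V_u\cup V_v$ for each tree edge $uv$. With $m=\lfloor\Delta/(4d)\rfloor$, the graph $G_0^{(m)}$ has maximum degree at most $\Delta$ and treewidth at most $\max\{2,2s-1\}\le t$.

Use the coupling $(*)$. Call $uv$ *good* if the unmarked edges of its expander have a component with more than $3s/2$ vertices. In that case one colour has a strict majority in both $V_u$ and $V_v$. Otherwise some union of components has size between $s/2$ and $s$. So tree edges fail to be good independently, each with probability at most $\beta=4^s\varepsilon^{\delta s/2}$. If $C_0$ is large, then $\beta\le e^{-\Omega(t\Delta/k)}$ and $\beta\le1/12$.

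The *value* of a leaf $u$ is the most frequent colour on $V_u$, with ties broken by first appearance in a fixed order of $V_u$. The value of an internal node is the value shared by two of its children, or that of its first child if all three differ. The value of the root is uniform on $[k]$ by symmetry. Let $\mathcal A$ be the event that it is at most $k/2$, so that $1/3\le\pi(\mathcal A)\le1/2$.

Call a non-root node *reliable* if the edge to its parent is good, and it either is a leaf or has two reliable children. By induction, the value of a reliable node is the majority colour on its parent's set. Also by induction, a node is unreliable with probability at most $2\beta$, since $\beta+3(2\beta)^2\le2\beta$.

A transition changes the value of at most one leaf. If it changes the value of the root, then at each of the $h$ ancestors of that leaf, the two children off the path have different values. Let $\mathcal B$ be the set of colourings in which some leaf has this property. It requires an unreliable node in each of $h$ pairs, and these events depend on disjoint sets of tree edges. Hence $\pi(\mathcal B)\le3^h(4\beta)^h$. For large $h$ we have $\log n=O(h)$, so (1) and (2) give $\mathcal M\ge n^{\Omega(t\Delta/k)}$. $\square$

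## 6 Open Problems

For $t+3\le k<16(t+1)$, our upper bound on the exponent is a high power of $\Delta$, while the lower bound is linear in $\Delta$. The loss comes from prescribing the colours on a whole sphere around the separator. Is the mixing time $n^{O_t(\Delta)}$ already at $k=t+3$?

Theorems 1.1 and 1.2 show that the least $K$ in Corollary 1.4 is $t+3$ for the class of all graphs of treewidth at most $t$, when $t\ge2$. What is it for other minor-closed classes of bounded treewidth? In particular, is it always at most one more than the number of colours from which the chain is ergodic on the whole class?

## A Many Colours and Fixed Leaves

Both remaining results use the following decomposition bound, which is of the type studied in [18]. Let $X\subseteq V$. For $\alpha\in\Omega_X^\xi$, write $\Omega^\alpha$ for the set of colourings of $V\setminus X$ with boundary condition $\xi\cup\alpha$.

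**Lemma A.1.** *Let $Z=|\Omega_{V\setminus X}|$. Suppose that $|\Omega^\alpha\cap\Omega^{\alpha'}|\ge pZ>0$ whenever $\alpha,\alpha'\in\Omega_X^\xi$ are equal or adjacent. Then*
$$\tau(\Omega_V^\xi)\le\Big(1+\frac{3|X|\,\tau(\Omega_X^\xi)}p\Big)\max\Big\{1,\ \max_\alpha\tau(\Omega^\alpha)\Big\}.$$

*Proof.* We may assume $X\neq\emptyset$. Let $g(\alpha)$ be the mean of $f(\alpha,\cdot)$, let $A_\alpha=\mathcal V_{\Omega^\alpha}(f(\alpha,\cdot))$, and let $A=\sum_\alpha A_\alpha$. Since $|\Omega^\alpha|\le Z$, we have $\mathcal V(f)\le A+Z\,\mathcal V(g)$ as in Section 4.1.3. For adjacent $\alpha,\alpha'$, summing over their common extensions $\omega$ gives
$$pZ\,(g(\alpha)-g(\alpha'))^2\le3\Big(A_\alpha+A_{\alpha'}+\sum_\omega(f(\alpha,\omega)-f(\alpha',\omega))^2\Big).$$
Each $\alpha$ has at most $k|X|$ neighbours. So $pZ\,\mathcal E(g)\le3(|X|A+\mathcal E_X)$, where $\mathcal E_X$ is the part of $\mathcal E(f)$ due to moves in $X$. The lemma now follows from $\mathcal V(g)\le\tau(\Omega_X^\xi)\,\mathcal E(g)$ and $A\le\max_\alpha\tau(\Omega^\alpha)\,(\mathcal E(f)-\mathcal E_X)$. $\square$

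We also use the fact that the relaxation time on a disconnected graph is the maximum of the relaxation times on its components.

*Proof of Theorem 1.5(a).* Put $w=t+1$. Consider a connected set $V$ whose exterior boundary $\partial V$ has at most $4w$ vertices, with any boundary condition $\xi$.

In a graph of treewidth at most $t$, for any vertex set $Y$ one can delete at most $w$ vertices so that no component contains more than half of $Y$. Apply this in $G[V\cup\partial V]$, once to $V$ and once to $\partial V$. Let $X$ be the set of deleted vertices that lie in $V$, so $|X|\le2w$. Each component of $G[V\setminus X]$ has at most $|V|/2$ vertices. Its boundary consists of at most $2w$ deleted vertices and at most $2w$ other vertices of $\partial V$. So we can recurse, to depth at most $1+\log_2n$.

To bound $\tau(\Omega_X^\xi)$, run two copies of that chain with the same proposals. Each disagreement disappears at rate at least $(k-8w)/k\ge1/2$, and creates new ones at rate at most $2|X|/k\le1/4$. The expected number of disagreements therefore decays at rate at least $1/4$, so $\tau(\Omega_X^\xi)\le4$.

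To bound $p$, note that $\xi$, $\alpha$ and $\alpha'$ together comprise at most $7w$ pairs of a vertex and a colour. Take a uniform member of $\Omega_{V\setminus X}$, and condition on its pattern in a chordal supergraph of treewidth at most $t$. The classes are then coloured in order, each uniformly from at least $k-t$ colours. A class with $j\le7w$ forbidden colours avoids them with probability at least $1-j/(k-t)\ge e^{-2j/k}$. The values of $j$ sum to at most $7w\Delta$, so we may take $p=e^{-14w\Delta/k}$.

By Lemma A.1, each level of the recursion costs a factor of at most $1+24w\,e^{14w\Delta/k}$. Starting from the components of $G$ and applying (1) proves the result. $\square$

*Proof of Theorem 1.6.* Let $V$ be the set of unfixed vertices, which induces a tree. If $b\le2k-5$, at most one vertex has $k-2$ or more fixed neighbours. Root the tree at that vertex, or anywhere if there is none. Every other vertex has at least three permitted colours and one earlier neighbour, so Claim 2.1 gives ergodicity.

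For $b=2k-4$, take two adjacent vertices and attach to each of them fixed leaves coloured $3,\dots,k$. There are two colourings, and they are not adjacent.

Now suppose the chain is ergodic. Let $X$ consist of the neighbours in $V$ of the fixed leaves, together with the branch vertices of the subtree that they span. Then $|X|\le2b$, and each component of $V\setminus X$ has at most two boundary vertices. For $k\ge4$, a tree with at most two fixed boundary vertices has relaxation time $n^{O(1+\Delta/(k\log\Delta))}$ [22, Section 4]. This bounds every $\tau(\Omega^\alpha)$.

Given equal or adjacent $\alpha,\alpha'$, colour each component of $V\setminus X$ uniformly from a root downwards. If the component has a neighbour of the vertex where $\alpha$ and $\alpha'$ differ, take that neighbour as the root. The two boundary conditions forbid at most three of a root's $k$ choices, and at most two of any other vertex's $k-1$ choices. They affect at most $2b\Delta$ vertices, so we may take $p=4^{-2b\Delta}$.

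In particular, every $\alpha$ extends to a colouring of $V$. Ergodicity therefore implies that $\Omega_X^\xi$ is connected. Joining each state to a fixed state by a simple path gives $\tau(\Omega_X^\xi)\le k|\Omega_X^\xi|^2\le k^{4b+1}$. Lemma A.1 and (1) complete the proof. $\square$

## B Missing Proofs

### B.1 Proofs from Section 2

*Proof of Claim 2.1.* We use induction on $|W|$, the case of one vertex being clear. Let $v$ be the last vertex. Given two colourings, follow a recolouring sequence between their restrictions to $W\setminus\{v\}$. Whenever a neighbour is about to take the colour of $v$, first move $v$ to another permitted colour that is absent from its neighbours. The hypothesis provides such a colour. At the end, give $v$ its target colour. $\square$

*Proof of Lemma 2.2.* Independently for each vertex $v$, choose $a_v$ uniformly from $[k]\setminus\psi(N^-(v))$. Let $\theta_v$ be the permutation exchanging $a_v$ and $\psi(v)$, which is the identity if they are equal. Put $\rho_v=\rho_p\circ\theta_v$, where $p$ is the parent of $v$ and $\rho_p$ is the identity if $v$ has no parent. Define $\sigma(v)=\rho_v(\psi(v))=\rho_p(a_v)$.

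Let $u\in N^-(v)$. Every vertex $x$ below $u$ on the path to $v$ has $u\in N^-(x)$, so $\theta_x$ fixes $\psi(u)$. Hence $\sigma(u)=\rho_p(\psi(u))$. Given all earlier choices, $\sigma(v)$ is therefore uniform on $[k]\setminus\sigma(N^-(v))$. So $\sigma$ is a uniform proper colouring.

Group the vertices $v$ with $X\cap D(v)\neq\emptyset$ according to the set $X\cap D(v)$. These sets form a laminar family, so there are at most $2|X|$ groups. Each group is a downward path in the forest, and the path from a root to any $x\in X$ is a concatenation of whole groups. Thus $\sigma=\psi$ on $X$ provided that, along each group, the product of the $\theta_v$ fixes $1,\dots,t+1$. The groups are independent, so it suffices to show that each does so with probability at least $k^{-k^{t+1}}$.

Apply the permutations of one group to the tuple $(1,\dots,t+1)$, starting from the lowest vertex. This is a time-inhomogeneous Markov chain on at most $k^{t+1}$ states. Its transition matrices are symmetric and have positive diagonals, and their nonzero entries are at least $1/k$.

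We use a standard argument for products of such matrices (see [21]). The support of the distribution never shrinks. When it grows, the least positive probability falls by a factor of at most $k$. When it does not grow, no transition leaves it. By symmetry, each new positive probability is then an average of old positive probabilities, so the least one does not fall. The support grows fewer than $k^{t+1}$ times and always contains the initial state. This gives the required bound. $\square$

### B.2 Proofs from Section 4

*Proof of Claim 4.1.* Order $H$ with $Q$ first, and let $q$ be the last vertex of $Q$. Every vertex of $V$ is a descendant of $q$. Choose a lowest $v\in D(q)$ with $|D(v)|>n/2$. The sets $D(u)$, for the children $u$ of $v$, each have size at most $n/2$. Their total size is at least $(n-1)/2\ge n/4$.

For each child $u$, the set $N^-(u)$ is a $t$-subset of $N^-(v)\cup\{v\}$ that contains $v$. There are at most $t$ such subsets. So for one of them, say $S$, the sets $D(u)$ with $N^-(u)=S$ have total size at least $n/(4t)$.

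If one of these sets has size at least $n/(4t)$, let it be $W$. Otherwise, add them one at a time until their union $W$ first reaches that size, at which point $|W|<n/(2t)$. In either case $W$ is closed under taking descendants, and its neighbours outside $W$ are exactly $S$. Hence $H-W$ and $H[S\cup W]$ are $t$-trees rooted at $Q$ and $S$ respectively. $\square$
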